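\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Flat Extensions and Exponential Lower Bounds for the\\
Complex Moment/Sum-of-Squares Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the order that the complex moment/sum-of-squares hierarchy of Josz and
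Molzahn must reach before it recognizes a measure or attains a minimum. Complex
moment data of order $d$ in $n$ variables form a matrix of size
$N=\binom{n+d}{d}$. If the data come from a measure on a compact set and the matrix
has rank $r$, then they have a flat extension at order $d(r+1)$. For $n\neq2$, this
order is necessary on suitable finite sets, for every rank $1<r\le N$ congruent to
$1$ modulo $d$. For $n\ge3$ and $d\ge2$, some data need order at least $dN/6$ on any
given compact set with an interior point, and at least $N/3$ on a sphere. In real
numbers, order $2d$ always suffices. For every even $n\ge6$, we also construct a
quadratic problem with a finite feasible set that the real hierarchy solves at
order~$1$. The complex hierarchy solves it at a finite order, but not before order
$2^{n/2-1}$, with or without a slack variable and sphere constraint.
\end{abstract}

\noindent\textbf{Key words.} Complex moment problem, flat extension, Lasserre
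hierarchy, Hermitian sums of squares, Hilbert function, rational curves.

\section{Introduction}
A polynomial optimization problem in complex variables can be converted to real
numbers and handed to Lasserre's hierarchy~\cite{lasserre}. Josz and
Molzahn~\cite{jm15,jm18} proposed to index the moment matrix by holomorphic monomials
instead. At a fixed order $d$ and with many variables, their largest semidefinite
constraint is about $2^{d-1}$ times smaller. Their bounds converge under a sphere
constraint, by a theorem of D'Angelo and Putinar~\cite{dp}. To extract minimizers,
they solve a new truncated moment problem by means of a flatness condition and a
hyponormality condition. The saving at a fixed order has to be weighed against the
order that is needed. We determine how large that order can be for flatness, and
how large it can be for exactness on finite sets.

In real numbers, flat extensions go back to Curto and Fialkow~\cite{cf}. Data of
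order $d$ that come from a measure always have an extension whose rank is stable
from order $2d$ on, and di Dio and Kummer~\cite{ddk} showed that this worst case
occurs. Finite convergence on finite varieties is governed by the degree of
polynomial interpolation; see Laurent~\cite{laurent}. In complex numbers, Kimsey and
Putinar~\cite{kp} used hyponormality to study quadrature in one variable. Examples
where the complex bound is weaker than the real one at order $2$ appear
in~\cite{jm15} and in the work of Wang~\cite{wang}, who strengthens the hierarchy.
Obstructions to Hermitian certificates that arise from complex curves and Segre
varieties are studied in~\cite{dangelo,ps}. We know of no earlier general bound on
the order of a flat extension in the setting of~\cite{jm15}, other than the bound
$N^2-1$ that comes from counting atoms, where $N:=\binom{n+d}{d}$.

We prove the following:
\begin{enumerate}
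\item data of order $d$ and rank $r$ that have a representing measure on a compact
set admit a flat extension at order $d(r+1)$ (Theorem~\ref{th:upper}); if $n\ne2$,
$1<r\le N$, and $d$ divides $r-1$, this is attained on a finite set described by
constraints of order at most $d$ (Theorem~\ref{th:sharp});
\item if $n\ge3$ and $d\ge2$, the worst order lies between $dN/6$ and $d(N+1)$ on
\emph{every} compact set with an interior point, and it is at least $N/3$ on a sphere
(Theorem~\ref{th:prescribed});
\item for equations of order $k$ that generate the vanishing ideal of a finite subset
of $\C^n$, the worst degree of the Hermitian squares needed modulo that ideal is
$2^{\Theta(n)}$ when $k=2$ and $\Theta(k^{n+1})$ when $n$ is fixed, whereas real
squares of degree $O(nk)$ suffice (Proposition~\ref{prop:finite},
Theorem~\ref{th:exp});
\item for one such system of quadratic equations and objectives of degree $O(n)$, a
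reformulation with $\kappa$ more variables and strictly satisfiable inequalities still
needs order $2^{\Omega(n/(\kappa+1))}-1$ (Theorem~\ref{th:slack}).
\end{enumerate}
The use of Hilbert functions and grids to bound flat extensions is taken
from~\cite{ddk}. We also rely on a version of Kneser's theorem due to Mirandola and
Z\'emor~\cite{mz}, on the maximal rank theorem for rational
curves~\cite{hirschowitz,be,larson}, and on a configuration of lines that
Wilmshurst~\cite{wilmshurst} used for harmonic polynomials.

Section~\ref{sec:motivation} relates flatness to interpolation and explains why
complex curves delay it. Section~\ref{sec:moment} treats the moment problem and
Section~\ref{sec:opt} treats the hierarchy. Section~\ref{sec:conclusion} states what
remains open.

\section{Motivation}\label{sec:motivation}
Let $n,d\ge1$ and $N:=\binom{n+d}{d}$. We keep the notation of~\cite{jm15}. Thus
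$\C_d[z]$ is the space of holomorphic polynomials of degree at most $d$ in
$z\in\C^n$, the space $\C_d[\bar z,z]$ is spanned by the $\bar z^\alpha z^\beta$ with
$|\alpha|,|\beta|\le d$, and $\R_d[\bar z,z]$ consists of its real-valued elements.
The \emph{order} of a polynomial is the least $d$ such that it lies in
$\C_d[\bar z,z]$. The set of Hermitian arrays
$y=(y_{\alpha,\beta})_{|\alpha|,|\beta|\le d}$ is $\mathcal H_d$. Such an array defines
an $N\times N$ moment matrix $M_d(y)$ and a linear functional
$L_y:\bar z^\alpha z^\beta\mapsto y_{\alpha,\beta}$. Measures are positive and non-zero
unless they are called signed. A measure $\mu$ on a compact set $K\subset\C^n$
\emph{represents} $y$ if $L_y(F)=\int F\,d\mu$ for all $F\in\C_d[\bar z,z]$. Its
moment matrix of order $D$ is written $M_D(\mu)$.

\subsection{Flat Extensions}
Given a non-empty set $Z\subset\C^n$, let $h_Z(D)$ be the dimension of the space of
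restrictions of $\C_D[z]$ to $Z$. If $Z$ is finite, its \emph{interpolation degree}
$\iota(Z)$ is the least $D$ such that $h_Z(D)=|Z|$. If $Z$ is the support of $\mu$,
then the kernel of $M_D(\mu)$ consists of the polynomials that vanish on $Z$, so
$\rank M_D(\mu)=h_Z(D)$.

\begin{lemma}\label{lem:flat}
We have $h_Z(D+1)=h_Z(D)$ if and only if $Z$ is finite and $\iota(Z)\le D$.
\end{lemma}
\begin{proof}
If equality holds, the space of restrictions of $\C_D[z]$ is stable under
multiplication by each $z_j$, so it contains the restrictions of all holomorphic
polynomials. These interpolate on any finite subset of $Z$. Hence
$|Z|\le h_Z(D)\le|Z|$. The converse is immediate.
\end{proof}

If $y\in\mathcal H_d$ has a representing measure on $K$, define its \emph{flat order}
\begin{equation}\label{eq:tau}
\boxed{\ \tau_K(y):=\min\{\,\iota(\operatorname{supp}\mu)\ \mid\ \mu\text{ is finitely
atomic and represents }y\text{ on }K\,\}.\ }
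\end{equation}
The set is non-empty by Carath\'eodory's theorem. By Lemma~\ref{lem:flat}, $\tau_K(y)$
is the least $D$ for which some representing measure satisfies
$\rank M_{D+1}(\mu)=\rank M_D(\mu)$.

This number governs the criterion of Josz and Molzahn. Suppose that $K$ is described
by polynomial inequalities of order at most $d_K$, where $d_K\ge2$, and that one of
them is a ball constraint. Their positivity, rank, and hyponormality conditions hold
for $\hat y\in\mathcal H_{D+d_K}$ exactly when $\hat y$ has a representing measure on
$K$ with $\rank M_D(\hat y)$ atoms~\cite[Section~3.3]{jm15},
\cite[Theorem~5.1]{jm18}. For $D+d_K\ge d$, it follows that $y$ has an extension
$\hat y$ that satisfies these conditions if and only if $D\ge\tau_K(y)$. Our proofs use
only definition~\eqref{eq:tau}.

\begin{example}
Let $n=d=1$. The polynomials $1-|z|^2$ and $\frac13(|z|^2+2\Re(\bar\omega z))$, where
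$\omega^3=1$, are all non-negative only at $0$ and at the cube roots of unity. They
are the Lagrange polynomials of this set $K$, so the moments of order $1$ determine a
measure on $K$. If that measure has four atoms, its flat order is $3$. Its real
moment matrices have stable rank from order $2$ on.
\end{example}

\subsection{Rational Curves}\label{subsec:curves}
Let $e\ge1$ and consider $p=(p_0,\dots,p_n)\in\C_e[t]^{n+1}$, where $t$ is a single
variable and $p_0\ne0$. It defines a curve
\[
\gamma(t):=\left(\frac{p_1(t)}{p_0(t)},\dots,\frac{p_n(t)}{p_0(t)}\right),\qquad
t\in\Omega:=\{t\in\C\mid p_0(t)\ne0\}.
\]
If $q\in\C_D[z]$, then $p_0^D\,(q\circ\gamma)\in\C_{eD}[t]$. Every non-empty finite set
$Z\subset\gamma(\Omega)$ therefore satisfies
\begin{equation}\label{eq:linear}
h_Z(D)\le eD+1\qquad\text{and}\qquad \iota(Z)\ge\frac{|Z|-1}{e}.
\end{equation}

We call $p$ \emph{$d$-normal} if the monomials of degree $d$ in $p_0,\dots,p_n$ span
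$\C_{ed}[t]$. In that case $p$ embeds $\PP^1$ in $\PP^n$, since its composition with
the Veronese map is a rational normal curve. Moreover
\begin{equation}\label{eq:quadratic}
\{\,|p_0|^{2d}\,(F\circ\gamma)\ \mid\ F\in\R_d[\bar z,z]\,\}=\R_{ed}[\bar t,t],
\end{equation}
which has real dimension $(ed+1)^2$. Moments of order $d$ can thus prescribe the
weights of $(ed+1)^2$ atoms on the curve, while the rank at order $D$ is at most
$eD+1$. The next result allows us to take $ed$ close to $N$.

\begin{theorem}[Hirschowitz~\cite{hirschowitz}, Ballico and Ellia~\cite{be}]
\label{th:mr}
If $n\ne2$, $e\ge1$, and $ed+1\le N$, then there exists a $d$-normal
$p\in\C_e[t]^{n+1}$.
\end{theorem}

For $e\le n$, which covers $n=1$, take $p=(1,t,\dots,t^e,0,\dots,0)$. For $e>n\ge3$,
the cited theorem says that restriction of forms of degree $d$ to a general rational
curve of degree $e$ in $\PP^n$ is a map of maximal rank into $\C_{ed}[t]$. It is the
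case of genus zero of~\cite[Theorem~1.2]{larson}.

\section{Truncated Complex Moment Problem}\label{sec:moment}

\subsection{Upper Bound on the Flat Order}
We call a finite set $Z$ \emph{$d$-independent} if every real function on $Z$ is the
restriction of an element of $\R_d[\bar z,z]$. Subsets inherit this property. Since
$\C_d[\bar z,z]$ is spanned by the products $\bar q_1q_2$ with $q_1,q_2\in\C_d[z]$, a
$d$-independent set satisfies
\begin{equation}\label{eq:square}
|Z|\le h_Z(d)^2.
\end{equation}
Given subspaces $S$ and $T$ of the algebra $\C^Z$ of functions on $Z$, let $ST$ be the
span of their pointwise products, and let
$\operatorname{St}(S):=\{x\in\C^Z\mid xS\subset S\}$.

\begin{theorem}[Mirandola and Z\'emor~{\cite[Theorem~3.3]{mz}}]\label{th:kneser}
If $S,T\subset\C^Z$ are non-zero subspaces, then
$\dim ST\ge\dim S+\dim T-\dim\operatorname{St}(ST)$.
\end{theorem}

The following lemma is in the spirit of Castelnuovo's and Segre's regularity bounds
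for finite sets (see~\cite{nt}), with~\eqref{eq:square} playing the role of general
position.

\begin{lemma}\label{lem:interp}
If $Z$ is $d$-independent, then $\iota(Z)\le d\,(h_Z(d)+1)$.
\end{lemma}
\begin{proof}
Let $r:=h_Z(d)$ and $D:=d(r+1)$. Suppose that the evaluations at the points of $Z$ are
linearly dependent on $\C_D[z]$, and let $Y\subset Z$ be a minimal set with this
property. Then $h_Y(D)=|Y|-1$. Up to a factor, there is a single relation
$\sum_{\zeta\in Y}c_\zeta q(\zeta)=0$ valid for all $q\in\C_D[z]$, and no $c_\zeta$ is
zero.

Let $S_j\subset\C^Y$ be the space of restrictions of $\C_j[z]$, so that
$S_iS_j=S_{i+j}$. Consider $j\le D$ and $x\in\operatorname{St}(S_j)$. Multiplying by
$S_{D-j}$ yields $xS_D\subset S_D$. Hence $(c_\zeta x(\zeta))_{\zeta\in Y}$ is also a
relation, and $x$ is constant. With $s:=h_Y(d)$, Theorem~\ref{th:kneser} gives
$\dim S_{(l+1)d}\ge\dim S_{ld}+s-1$ for $0\le l\le r$. Since $1\le s\le r$,
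\[
|Y|-1=\dim S_D\ \ge\ 1+(r+1)(s-1)\ \ge\ s^2 .
\]
This contradicts~\eqref{eq:square} for $Y$.
\end{proof}

\begin{theorem}\label{th:upper}
If $y\in\mathcal H_d$ has a representing measure on a compact set $K$ and
$r:=\rank M_d(y)$, then
\[
\boxed{\ \tau_K(y)\le d(r+1)\le d(N+1).\ }
\]
\end{theorem}
\begin{proof}
Take a representing measure on $K$ with the fewest atoms, and let $Z$ be its support.
If $Z$ were not $d$-independent, some non-zero signed measure on $Z$ would annihilate
$\R_d[\bar z,z]$, and adding a suitable multiple of it would remove an atom. Thus
Lemma~\ref{lem:interp} applies, with $h_Z(d)=r$.
\end{proof}

\subsection{Sharpness of the Upper Bound}

\begin{theorem}\label{th:sharp}
Let $n\ne2$, and let $1<r\le N$ be such that $d$ divides $r-1$. There exist a finite
set $K\subset\C^n$, described by constraints in $\R_d[\bar z,z]$ that include a ball,
and $y\in\mathcal H_d$ with a representing measure on $K$, such that $\rank M_d(y)=r$
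and $\tau_K(y)=d(r+1)$.
\end{theorem}
\begin{proof}
Write $r=ed+1$ and take the curve of Theorem~\ref{th:mr}. By~\eqref{eq:quadratic}, it
contains a $d$-independent set $Z$ of $r^2$ points. For $\zeta\in Z$, choose
$F_\zeta\in\R_d[\bar z,z]$ equal to $1$ at $\zeta$ and to $0$ on the rest of $Z$. Define
$K$ by the inequalities $F_\zeta\ge0$, by a ball that contains $Z$, and by the equations
$G=0$, where $G$ runs through a basis of the elements of $\R_d[\bar z,z]$ that vanish on
$Z$.

Clearly $Z\subset K$. Let $a\in K$ and $F\in\R_d[\bar z,z]$. The polynomial
$F-\sum_\zeta F(\zeta)F_\zeta$ vanishes on $Z$, hence at $a$. The choices $F=1$ and
$F=\|z-a\|^2$ give
\[
\sum_{\zeta\in Z}F_\zeta(a)=1\qquad\text{and}\qquad
\sum_{\zeta\in Z}F_\zeta(a)\,\|\zeta-a\|^2=0 .
\]
All terms are non-negative, so $a\in Z$. Thus $K=Z$.

Let $y$ consist of the moments of $\sum_\zeta\delta_\zeta$. Any representing measure on
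$K$ gives mass $L_y(F_\zeta)=1$ to each $\zeta$, so $\tau_K(y)=\iota(Z)$.
By~\eqref{eq:linear} and~\eqref{eq:square}, $\rank M_d(y)=h_Z(d)=r$.
Finally,~\eqref{eq:linear} yields $\iota(Z)\ge(r^2-1)/e=d(r+1)$, and
Theorem~\ref{th:upper} yields equality.
\end{proof}

\begin{remark}
For $n\ne2$, the largest flat order of data in $\mathcal H_d$ is therefore exactly
$d(N+1)$ when $d$ divides $N-1$, and it is always at least $d(N-d+2)$. The $F_\zeta$
have total degree at most $2d$, so the real moment matrices of the same measure have
stable rank from order $2d$ on. For $d=1$, real flatness is thus visible in a matrix
of size $O(n^3)$. Complex flatness starts at order $n+2$, where the moment matrix has
size $\binom{2n+2}{n}$.
\end{remark}

\subsection{Prescribed Support}
The set $K$ above was made to fit the data. When $K$ is given, we use the kernel of
$M_d(y)$ to confine the atoms to a curve. Let
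$I_d(\gamma):=\{q\in\C_d[z]\mid q\circ\gamma=0\}$. The following lemma is proved in
Appendix~\ref{app:curves}.

\begin{lemma}\label{lem:isolated}
Let $n\ge3$ and $d\ge2$. There exist $e\ge2$ with $ed+1\ge N/2$, a $d$-normal
$p\in\C_e[t]^{n+1}$ with $p_0(0)\ne0$ and $\gamma(0)=0$, and an open neighborhood $U$ of
$0\in\C^n$, such that every common zero of $I_d(\gamma)$ in $U$ belongs to
$\gamma(\Omega)$.
\end{lemma}

\begin{theorem}\label{th:prescribed}
Let $n\ge3$ and $d\ge2$.
\begin{enumerate}
\item If $K\subset\C^n$ is compact with non-empty interior, then some
$y\in\mathcal H_d$ with a representing measure on $K$ has $\tau_K(y)\ge dN/6$.
\item If $K$ is a sphere $\|z\|=R$ with $R>0$, then some $y\in\mathcal H_d$ with a
representing measure on $K$ has $\tau_K(y)\ge N/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the curve of Lemma~\ref{lem:isolated} and let $r:=ed+1\ge N/2$.

\emph{Point 1.} Translate $K$ so that $0$ is an interior point, and dilate the curve
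so that $K\subset U$. Suppose that $y$ is represented by a measure on
$K\cap\gamma(\Omega)$. Then $L_y(|q|^2)=0$ for all $q\in I_d(\gamma)$. Hence
\emph{every} measure that represents $y$ on $K$ is supported on $\gamma(\Omega)$.

By~\eqref{eq:quadratic}, the moment arrays of the points of $\gamma(\Omega)$ span a
real space $W\subset\mathcal H_d$ of dimension $r^2$. The points of
$K\cap\gamma(\Omega)$ already span $W$, because their parameters include a disc. The
convex cone that they generate thus has an interior point in $W$. The measures with
$l$ atoms on $\gamma(\Omega)$ depend on $3l$ real parameters, so their moment arrays
form a semialgebraic set of dimension at most $3l$. Consequently, some $y$ in the cone
has no representing measure on $K$ with fewer than $r^2/3$ atoms.
By~\eqref{eq:linear} and $r\ge3$,
\[
\tau_K(y)\ \ge\ \frac{r^2/3-1}{e}=\frac d3\cdot\frac{r^2-3}{r-1}\ \ge\ \frac{dr}{3}
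\ \ge\ \frac{dN}{6}.
\]

\emph{Point 2.} View $U$ as a subset of $\PP^n$. For small $\epsilon>0$, the Hermitian
form $H(x)=\epsilon^2|x_0|^2-|x_1|^2-\dots-|x_n|^2$ has three properties: its signature
is $(1,n)$, the set $\{H\ge0\}\subset\PP^n$ lies in $U$, and $t\mapsto H(p(t))$ takes
both signs on $\C$. They persist under small perturbations of $H$.

Write $H(p(t))=s(\bar t,t)$ with $s\in\C[u,t]$. The equation $s=0$ defines a hyperplane
section of $\PP^1\times\PP^1$, embedded by $(u,t)\mapsto\bar p(u)\otimes p(t)$, where
$\bar p$ has the conjugate coefficients. A general hyperplane section is smooth and
irreducible by Bertini's theorem~\cite[II.8.18 and III.7.9]{hartshorne}, and a non-empty
open set of Hermitian matrices is Zariski dense among complex matrices. We may thus
perturb $H$ so that $s$ is irreducible and has degree exactly $e$ in each variable.

A linear change of homogeneous coordinates now turns $\{H=0\}$ into the sphere $K$. It
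preserves $d$-normality. It also preserves the fact that the forms of degree $d$ that
vanish on the curve have no common zero on $\{H=0\}$ other than the points $[p(t)]$ with
$t\in\Gamma:=\{t\in\C\mid s(\bar t,t)=0\}$. In the new coordinates, $\Gamma\subset\Omega$.
As in Point~1, if $y$ is represented by a measure on $\gamma(\Gamma)$, then all of its
representing measures on $K$ are supported on $\gamma(\Gamma)$.

The real algebraic set $\Gamma$ disconnects the plane, so it is infinite and has
dimension $1$. An element of $\R_{ed}[\bar t,t]$ that vanishes on $\Gamma$ has infinitely
many common zeros with the irreducible polynomial $s$. It therefore belongs to
$s\cdot\R_{ed-e}[\bar t,t]$. By~\eqref{eq:quadratic}, the moment arrays of the points of
$\gamma(\Gamma)$ span a space of dimension $r^2-(r-e)^2=e(2r-e)$. An atom and its weight
now account for two real parameters, so some $y$ requires at least $e(2r-e)/2$ atoms.
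Using~\eqref{eq:linear}, $r\ge2e+1$, and $e\ge2$, we obtain
\[
\tau_K(y)\ \ge\ r-\frac e2-\frac1e\ \ge\ \frac{2r}{3}\ \ge\ \frac N3. \qedhere
\]
\end{proof}

\section{Application to Complex Polynomial Optimization}\label{sec:opt}
Let $f^{\rm opt}$ be the minimum of a real-valued polynomial $f$ subject to constraints
$g_i\ge0$ of order $k_i$. A real equation counts as two opposite inequalities, and a
complex equation counts as its real and imaginary parts. With $g_0:=1$ and $k_0:=0$, the
complex moment relaxation of order $D$ in~\cite{jm15} is
\begin{equation}\label{eq:relax}
\rho_D:=\inf\{\,L_y(f)\mid y\in\mathcal H_D,\ y_{0,0}=1,\
L_y(g_i|q|^2)\ge0\ \text{for all }i\text{ and }q\in\C_{D-k_i}[z]\,\}.
\end{equation}
It is understood that $D$ is at least the order of the data. The relaxation is
\emph{exact} if $\rho_D=f^{\rm opt}$. The sum-of-squares bound never exceeds $\rho_D$, so
our negative results hold for it as well.

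\subsection{Finite Convergence}
We call a system of equations \emph{simple} if it generates, in $\C[\bar z,z]$, the
ideal of all polynomials that vanish on a non-empty finite set $V\subset\C^n$.
Equivalently, when written in real and imaginary parts, the system has a finite non-zero
number of complex solutions, all of them are real, and the Jacobian has rank $2n$ at each.
For such systems no obstruction to finite convergence remains.

\begin{proposition}\label{prop:finite}
Consider a simple system of equations in $\R_k[\bar z,z]$, of total degree at most
$\delta\le2k$, with solution set $V$. Every real function on $V$ is the restriction of a
real-valued polynomial of total degree at most $2n(\delta-1)$, and
$\iota(V)\le(18k)^{n+1}$. Hence every $f\ge0$ on $V$ is congruent modulo the equations
to $|q|^2$ for a holomorphic $q$ of degree at most $(18k)^{n+1}$. In particular, the
complex hierarchy for minimizing any objective subject to the system is exact at some
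finite order.
\end{proposition}
\begin{proof}
We use the classical B\'ezoutian. Let $x=(\bar z,z)$, let $\zeta\in V$, and let
$\xi=(\bar\zeta,\zeta)$. Choose $2n$ of the equations $g_i=0$ whose Jacobian at $\xi$ is
invertible. Taylor expansion gives $g_i=\sum_jA_{ij}(x)(x_j-\xi_j)$, where
$A_{ij}\in\C_k[\bar z,z]$ has total degree at most $\delta-1$. The matrix $A(\xi)$ is the
Jacobian. At any other point of $V$, the non-zero vector $x-\xi$ lies in the kernel of
$A(x)$. Thus
\begin{equation}\label{eq:bezout}
F_\zeta:=\Re\big(\det A/\det A(\xi)\big)\in\R_{2nk}[\bar z,z]
\end{equation}
equals $1$ at $\zeta$ and $0$ on the rest of $V$, and its total degree is at most
$2n(\delta-1)$. So $V$ is $2nk$-independent. Since $\binom{n+2nk}{n}\le(9k)^n$,
Lemma~\ref{lem:interp} gives $\iota(V)\le4nk(9k)^n\le(18k)^{n+1}$. If $f\ge0$ on $V$, let
$q$ interpolate $\sqrt f$ on $V$. Then $f-|q|^2$ vanishes on $V$, so it is a combination of
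the equations. Applying this to $f-f^{\rm opt}$ proves the last claim.
\end{proof}

The bound concerns the square $|q|^2$. We do not bound the multipliers of the equations.

\subsection{Lower Bounds on the Relaxation Order}
When the feasible set lies in the unit ball, the recipe of~\cite{jm15} adds a slack
variable and a sphere constraint. We allow either or both of the redundant constraints
\begin{equation}\label{eq:redundant}
w(z):=1-\|z\|^2\ge0,\qquad\qquad \|z\|^2+|z_{n+1}|^2=1 .
\end{equation}

\begin{lemma}\label{lem:signed}
Let $\gamma:\C\to\C^n$ be an injective polynomial map of degree at most $e$, let
$T\subset\C$ be finite, and let $t_0\notin T$. Consider a system of equations whose
solution set is $\gamma(T\cup\{t_0\})$ and lies in the open unit ball. Consider an
objective $f$ that vanishes on $\gamma(T)$ and has $f^{\max}:=f(\gamma(t_0))>0$. If
$eD<|T|$, then
\[
\rho_D\le-f^{\max}/\theta<0=f^{\rm opt},
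\]
with or without~\eqref{eq:redundant}. The number $\theta>0$ depends only on
$\gamma,T,D,t_0$, and it tends to $0$ as $t_0$ tends to a point of $T$.
\end{lemma}
\begin{proof}
Let $\zeta:=\gamma(t_0)$. Let $(\ell_t)_{t\in T}$ be the values at $t_0$ of the univariate
Lagrange polynomials of $T$, and let $\Lambda:=\sum_t|\ell_t|$. If $q\in\C_D[z]$, then
$q\circ\gamma$ has degree less than $|T|$, so $q(\zeta)=\sum_t\ell_t\,q(\gamma(t))$. By the
Cauchy--Schwarz inequality, $|q(\zeta)|^2\le\Lambda\sum_t|\ell_t|\,|q(\gamma(t))|^2$. Define
\[
m_t:=\Lambda|\ell_t|\max\left\{1,\frac{w(\zeta)}{w(\gamma(t))}\right\}^{D+1}
+\operatorname{dist}(t_0,T),\qquad
\nu:=\sum_{t\in T}m_t\delta_{\gamma(t)}-\delta_\zeta .
\]
The signed measure $\nu$ satisfies
\begin{equation}\label{eq:signed}
\int w^j|q|^2\,d\nu\ge0\qquad\text{for all }q\in\C_D[z]\text{ and }0\le j\le D+1 .
\end{equation}
Its mass $\theta:=\sum_tm_t-1$ is positive because $\Lambda\ge|\sum_t\ell_t|=1$. It
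annihilates every multiple of the equations. The moments of $\nu/\theta$ are therefore
feasible for~\eqref{eq:relax}, also with the ball constraint, and their objective value is
$-f^{\max}/\theta$.

If the slack variable is present, replace the atom at each point $z$ by the uniform
measure on the circle $|z_{n+1}|^2=w(z)$ above it, with the same signed mass. The sphere
equation holds on these circles. The mean of $|\sum_jq_j(z)z_{n+1}^j|^2$ over a circle is
$\sum_jw(z)^j|q_j(z)|^2$, so feasibility again follows from~\eqref{eq:signed}.

Lastly, let $t_0\to t_1\in T$. Then $\ell_{t_1}\to1$, the other $\ell_t$ tend to $0$, and
$w(\zeta)\to w(\gamma(t_1))$. Hence $\theta\to0$.
\end{proof}

It remains to place about $e^2$ solutions of a simple system on a curve of large
degree~$e$.

\begin{theorem}\label{th:exp}
In each case below, there exist a simple system in $n$ variables whose solution set $V$
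lies in the open unit ball, and an objective $f$ with $f(V)=\{0,f^{\max}\}$ and
$f^{\max}>0$, that have the stated properties with or without~\eqref{eq:redundant}.
\begin{enumerate}
\item For even $n\ge6$: the equations and $f$ have total degree at most $2$, the real
relaxation of order $1$ is exact, and $\rho_D<f^{\rm opt}$ for all $D<2^{n/2-1}$.
\item For $n\ge1$ and $k\ge2n$: the equations and $f$ belong to $\R_k[\bar z,z]$, the real
relaxation of order $k$ is exact, and $\rho_D<f^{\rm opt}$ for all
$D<\frac14\left(\frac{k}{2n}\right)^{n+1}$.
\end{enumerate}
In Point 1, the coefficients may be taken to be Gaussian rationals with $O(n)$ bits.
Alternatively, in both points and for any $C>0$, the problem may be chosen so that
$\rho_D\le-Cf^{\max}$ at all the stated orders.
\end{theorem}
\begin{proof}
Both constructions have the same form. Holomorphic equations express every coordinate as
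a polynomial in $t=z_1$, and so define a curve $\gamma$. Two real-valued polynomials $A$
and $B$ are such that $A\circ\gamma$ and $B\circ\gamma$ generate the vanishing ideal
$J\subset\C[\bar t,t]$ of a finite set $T$. Given $t_0$ with $A(\gamma(t_0))\neq0$, the
problem is
\begin{equation}\label{eq:problem}
\boxed{\ \inf\ A^2\quad\text{s.t.}\quad z\in\gamma(\C),\quad (z_1-t_0)A=0,\quad
(z_1-t_0)B=0.\ }
\end{equation}
Modulo the equations of the curve, the last two equations and their conjugates generate
the product of $J$ with the maximal ideal of $t_0$. These two ideals are comaximal, so
their product is their intersection. The system is thus simple, with
$V=\gamma(T\cup\{t_0\})$. The objective is a real square and $f^{\rm opt}=0$, so the real
relaxation is exact as soon as it is defined.

\emph{Point 1.} Write $n=2m+2$, $e:=2^m$, $c:=(2+\mathbf i)/(8e)$, and
$z=(u_0,\dots,u_m,v_0,\dots,v_m)$. Take
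\begin{equation}\label{eq:chain}
v_0=u_0-c,\quad u_{j+1}=u_j^2,\quad v_{j+1}=v_j^2\quad(0\le j<m),\qquad
A:=\Re u_m,\quad B:=\Im v_m .
\end{equation}
The curve has degree $e$, and $A\circ\gamma=\Re t^e$ and $B\circ\gamma=\Im(t-c)^e$. Each of
these is a product of $e$ real affine forms. The first vanishes on the lines through $0$
with angles $(j+\frac12)\pi/e$, and the second on the lines through $c$ with angles
$j\pi/e$, where $0\le j<e$. This is the configuration of~\cite{wilmshurst}.

The Gaussian primes $2+\mathbf i$ and $2-\mathbf i$ are not associates, so $c^{2e}$ is not
real. Hence $c^e$ is neither real nor purely imaginary, and neither family of lines passes
through the center of the other. No line of one family is parallel to a line of the other.
Thus $A\circ\gamma$ and $B\circ\gamma$ have exactly $e^2$ common complex zeros in the
variables $(\Re t,\Im t)$. Each is real and is a transversal crossing of a single line of
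each family. So they generate the vanishing ideal of a set $T$ with $|T|=e^2$.

By the law of sines, every $t\in T$ has $|t|,|t-c|\le|c|/\sin\frac{\pi}{2e}\le e|c|<\frac12$.
Whenever $|t|,|t-c|<\frac12$, we have $\|\gamma(t)\|^2<2\sum_{j\ge1}4^{-j}<1$. We may thus
take $t_0=\frac14$. Lemma~\ref{lem:signed} applies for all $D<e$.

\emph{Point 2.} Let $b:=\lfloor k/(2n)\rfloor+1$, so that $2\le b\le k$, and let
$E:=b^n-1$. The equations $z_{j+1}=z_j^b$, for $1\le j<n$, define a curve of degree
$e=b^{n-1}$. Writing exponents in base $b$, each power $t^a$ with $a\le E$ is the
restriction of a monomial of degree at most $n(b-1)\le k/2$. Hence there exist
$A,B\in\R_{\lfloor k/2\rfloor}[\bar z,z]$ with
\[
A\circ\gamma=\prod_{j=1}^E\Big(\Re t-\frac{j}{4E}\Big),\qquad
B\circ\gamma=\prod_{j=1}^E\Big(\Im t-\frac{j}{4E}\Big).
\]
All the data of~\eqref{eq:problem} then belong to $\R_k[\bar z,z]$. The set $T$ is a grid of
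$E^2\ge b^{2n}/4$ points in the disc $|t|<\frac12$, which $\gamma$ maps into the open unit
ball. Take $t_0=0$. Lemma~\ref{lem:signed} applies for all $D<b^{n+1}/4$, and $b>k/(2n)$.

For the last claim, take instead $t_0$ close to a point of $T$, with $A(\gamma(t_0))\ne0$,
so that $\theta\le1/C$ at each of the finitely many orders concerned.
\end{proof}

\begin{remark}
The signed measure $\nu$ annihilates the whole ideal of the equations. It therefore
excludes every identity $f=\sum_j|q_j|^2$ modulo that ideal with $q_j\in\C_D[z]$, whatever
the degrees of the multipliers. With Proposition~\ref{prop:finite}, the worst degree of the
squares over simple systems of order $k$ is $\Theta(k^{n+1})$ for fixed $n$, and
$2^{\Theta(n)}$ for $k=2$. (For odd $n$, add a variable that is constrained to vanish.)
\end{remark}

\subsection{Additional Slack Variables}
A variant in~\cite{jm15} requires the slack variable to be real and non-negative, which
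keeps the feasible set finite. One could also add more variables, tied to the original ones
by arbitrary equations. We show that many of them are needed.

Let $n=2m+2\ge6$, and let $Z$ be the set of $4^m$ solutions of the simple quadratic system
formed by the equations in~\eqref{eq:chain} and $A=B=0$. For $\zeta\in Z$, let
$f_\zeta:=F_\zeta^2$ with $F_\zeta$ as in~\eqref{eq:bezout}. Its minimum on $Z$ is $0$, and
the real relaxation of order $2n$ is exact since $F_\zeta$ has total degree at most $2n$. A
\emph{lift with $\kappa$ variables} is a compact set $\hat K\subset Z\times\C^\kappa$,
described by finitely many polynomial equations and inequalities, such that above each
point of $Z$ there is a point of $\hat K$ where all the inequalities are strict. (The
equations are not counted among the inequalities here.) Both recipes of~\cite{jm15}, with
radius $1$, are lifts with $\kappa=1$.

\begin{theorem}\label{th:slack}
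Consider a lift with $\kappa\ge0$ variables, and let $D$ satisfy $(D+1)^{\kappa+1}<2^m$.
\begin{enumerate}
\item The complex relaxation of order $D$ is exact for at most a fraction
$(D+1)^{\kappa+1}/2^m$ of the objectives $f_\zeta$, $\zeta\in Z$.
\item For the objective $f=0$, if $y$ is an optimal solution of maximal rank of a complex
relaxation of order greater than $D$, then $\rank M_{D+1}(y)>\rank M_D(y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Expanding a polynomial in the $\kappa$ new variables and applying~\eqref{eq:linear} to its
coefficients gives
\begin{equation}\label{eq:lift}
h_{\hat K}(D)\le(2^mD+1)\binom{D+\kappa}{\kappa}\le2^m(D+1)^{\kappa+1}<4^m .
\end{equation}

\emph{Point 1.} Above each $\zeta\in Z$, choose $\hat\zeta\in\hat K$ where the inequalities
are strict. Choose $Y\subset Z$ with $|Y|\le h_{\hat K}(D)$ such that the evaluations at the
$\hat\omega$, $\omega\in Y$, span the evaluations at all the $\hat\zeta$ on holomorphic
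polynomials of degree at most $D$. Let $\zeta\notin Y$. For those polynomials $q$, the number
$|q(\hat\zeta)|^2$ is at most a constant times $\sum_{\omega\in Y}|q(\hat\omega)|^2$. The
inequalities are strict at each $\hat\omega$. So for large $C$, the signed measure
$C\sum_{\omega\in Y}\delta_{\hat\omega}-\delta_{\hat\zeta}$ has positive mass and, once
normalized, is feasible for~\eqref{eq:relax}. It gives $f_\zeta$ a negative value. The
relaxation can thus be exact only for $\zeta\in Y$, and~\eqref{eq:lift} bounds $|Y|$.

\emph{Point 2.} Every polynomial in the kernel of the moment matrix of $y$ vanishes on
$\hat K$. Otherwise, averaging $y$ with the moments of a Dirac measure would increase the
rank. Suppose that $\rank M_{D+1}(y)=\rank M_D(y)$. Each holomorphic polynomial of degree
$D+1$ is then congruent modulo this kernel to one of degree at most $D$, so
$h_{\hat K}(D+1)=h_{\hat K}(D)$. Lemma~\ref{lem:flat} gives $h_{\hat K}(D)=|\hat K|\ge4^m$,
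contrary to~\eqref{eq:lift}.
\end{proof}

An order polynomial in $n$ therefore requires $\kappa=\Omega(n/\log n)$. By comparison, $n$
more variables, constrained to equal $\bar z_1,\dots,\bar z_n$, turn every real square into a
Hermitian square.

\section{Conclusion}\label{sec:conclusion}
Indexing the moment matrix by holomorphic monomials raises the worst flat order from $2d$ to
$\Theta(dN)$, on every compact set with an interior point when $n\ge3$ and $d\ge2$. On finite
sets defined by simple quadratic systems, it can raise the order of exactness from $1$ to an
exponential in $n$. Both effects come from points that lie on a complex curve. The problems
of Section~\ref{sec:opt} use holomorphic equations and are not invariant under
$z\mapsto\lambda z$ with $|\lambda|=1$, so they do not bear on the power flow computations
of~\cite{jm15}. On a sphere, our bounds $N/3$ and $d(N+1)$ agree up to a constant only for
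fixed $d$. What is the worst flat order on a sphere when $d$ grows?

\appendix
\section{Curves Locally Cut Out in Degree $d$}\label{app:curves}
We prove Lemma~\ref{lem:isolated}. It suffices to find a $d$-normal $p$ with $e\ge2$,
$ed+1\ge N/2$, $\gamma(0)=0$, and $\gamma'(0)=(1,0,\dots,0)$, such that $I_d(\gamma)$ contains
polynomials whose differentials at $0$ are $dz_2,\dots,dz_n$. Indeed, near $0$ the common
zeros of these polynomials form a graph over $z_1$, and $\gamma$ covers this graph near $0$.
We use two constructions, suggested by
\[
N'+N''=N,\qquad N':=\binom{n+d-1}{d-1}=\frac{dN}{n+d},\qquad
N'':=\binom{n-1+d}{d}=\frac{nN}{n+d}.
\]

\emph{Case 1: $d\ge n$ or $(n,d)=(3,2)$.} We first recall a standard fact. If a subspace
$W\subset\C_a[t]$ has no common root and contains a polynomial $w_1$ of degree exactly $a$,
then
\begin{equation}\label{eq:sylvester}
W\cdot\C_b[t]=\C_{a+b}[t]\qquad\text{for all }b\ge\max\{a-1,0\}.
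\end{equation}
To see this, pick $w_2\in W$ coprime to $w_1$. Given $P\in\C_{a+b}[t]$, there is $Q$ of degree
less than $a$ such that $w_1$ divides $P-w_2Q$, and the quotient has degree at most $b$.

Let $e:=\lfloor(N'-1)/(d-1)\rfloor$. Since $n\ge3$, we have $N'\ge\binom{d+2}{3}$, so
$(N'-1)/(d-1)\ge(d^2+4d+6)/6\ge d$. Thus $e\ge d$ and
$ed+1\ge N'-(d-2)+e\ge N'$. If $d\ge n$, then $N'\ge N/2$. If $(n,d)=(3,2)$, then
$ed+1=7\ge N/2$.

By Theorem~\ref{th:mr}, there is a $(d-1)$-normal $p\in\C_e[t]^{n+1}$. It is $d$-normal
by~\eqref{eq:sylvester}. After a linear change of coordinates, $p_0(0)=1$ and $p_j=tq_j$ with
$q_j\in\C_{e-1}[t]$ for $j\ge1$. Since $p$ embeds $\PP^1$, the $q_j$ have no common root and
one of them has degree $e-1$. After another linear change, $q_1(0)=1$ and $q_j(0)=0$ for
$j\ge2$.

Fix $j\ge2$. The polynomial $p_jp_0^{d-1}/t^2$ belongs to $\C_{ed-2}[t]$.
By~\eqref{eq:sylvester}, it equals $\sum_{i=1}^nq_iQ_i$ for some $Q_i\in\C_{e(d-1)-1}[t]$. By
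$(d-1)$-normality, $tQ_i/p_0^{d-1}=a_i\circ\gamma$ for some $a_i\in\C_{d-1}[z]$, and
$a_i(0)=0$. Then $z_j-\sum_iz_ia_i$ belongs to $I_d(\gamma)$ and has differential $dz_j$ at $0$.

\emph{Case 2: $d<n$ and $n\ge4$.} Let $e:=\lfloor(N''-1)/d\rfloor+1$. Then $e\ge2$ and
$ed\ge N''\ge N/2$. Theorem~\ref{th:mr} in dimension $n-1\ge3$ provides a $d$-normal
$(q_1,\dots,q_n)\in\C_{e-1}[t]^n$. After a linear change, $q_1(0)=1$ and $q_j(0)=0$ for $j\ge2$.
Take $p:=(1,tq_1,\dots,tq_n)$.

On this curve, the monomials of degree exactly $d$ in $z$ span $t^d\,\C_{(e-1)d}[t]$, which is
the space of multiples of $t^d$ in $\C_{ed}[t]$. For $0\le l<d$, the monomial $z_1^l$ restricts
to an element of $\C_{ed}[t]$ that vanishes at $0$ to order exactly $l$. Hence $p$ is
$d$-normal. For $j\ge2$, the polynomial $tq_j$ is divisible by $t^2$. It is therefore the
restriction of a combination $a_j$ of the $z_1^l$ with $2\le l<d$ and of monomials of degree
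$d\ge2$. Then $z_j-a_j$ belongs to $I_d(\gamma)$ and has differential $dz_j$ at $0$. \qed

\end{document}
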